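# Memory-sample tradeoffs for the hidden subgroup problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Li bounded the number of uniform classical examples needed to solve the hidden subgroup problem ($\mathsf{HSP}$), and determined it for generalized Simon's problem ($\mathsf{GSP}$). Their algorithm keeps a large table of examples. We study how far this table can be reduced. For a learner that reads $T$ examples in one pass, keeps $S$ bits and errs with probability at most $1/3$, we prove the following.

i) For every finite group and every family $\mathcal H$ of candidate subgroups of index at least $N$, we have $ST\ge \frac1{25}N\log|\mathcal H|$.

ii) For a hidden subgroup of rank $k$ in $\mathbb Z_p^n$, with $p$ a fixed prime, the optimal number of examples is $\Theta\big(\max\{k,\sqrt{kp^{n-k}},\,knp^{n-k}/S\}\big)$ once $S$ exceeds a large constant times $kn$. Below a small constant times $kn$, exponentially many examples are necessary. In particular, every sample-optimal learner needs a constant fraction of the space that its whole sample occupies.

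iii) When $k$ is close to $n$, the bound in i) is too weak for ii). We close the gap by extending Raz's lower bound for parity learning to equations masked by many unknown offsets. The resulting tradeoff remains tight far above quadratic memory.

## 1 Introduction

### 1.1 Background

**Hidden subgroup problem.** In $\mathsf{HSP}$, a function on a finite group labels the cosets of an unknown subgroup, and the task is to find the subgroup. Simon's problem [14] is the basic instance. Quantum learners need only polylogarithmically many examples in any group [8, 10], whereas classical learners can need a power of the group order.

**Classical sample and query complexity.** Ye and Li [16] studied $\mathsf{HSP}$ with uniform classical examples. For candidates of common index $N$, their lower bound is $\Omega(\max\{\ell,\sqrt{N\ell}\})$, where $\ell=\log|\mathcal H|/\log N$. For $\mathsf{GSP}$, where $N=p^{n-k}$, they obtained the tight bound $\Theta(\max\{k,\sqrt{kN}\})$. Canonne, Chen and Mestre [2] later proved the same lower bound for adaptive queries, answering a question from [15]. So the number of examples cannot be improved, even if the learner chooses them.

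**Learning with bounded memory.** Two kinds of memory lower bound are relevant here. The first concerns collisions. Detecting repetitions in a random stream over $N$ symbols requires $ST$ to be roughly $N$. Results of this kind are due to Jaeger and Tessaro [11] and Dinur [6], and, for uniformity testing, to Diakonikolas, Gouleakis, Kane and Rao [5]. Zhao et al. [17] derive lower bounds on $ST$ from query complexity, in a model where oracle values are observed through a noisy encoding.

The second kind concerns linear algebra. Raz [13] proved that learning a parity on $k$ bits takes $\Omega(k^2)$ bits of memory or $2^{\Omega(k)}$ examples. This has been extended to many other problems [1, 9]. For parity, the obstacle disappears once the learner can store a basis.

**Motivation.** The algorithm of [16] faces both obstacles. For $\mathsf{GSP}$ with $N\ge k$, it stores about $\sqrt{kN}$ examples, waits for about $k$ collisions with them, and spans the resulting differences. One might hope to store fewer examples, a few bits of each example, or linear combinations of examples. We show that, for fixed $p$, no one-pass method saves more than a constant factor. The factor $N$ from collisions and the factor $kn$ from linear algebra multiply. To our knowledge, no tight memory-sample tradeoff for this problem was known.

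### 1.2 Problem statement and our results

We use the problems of [16].

**Definition 1 ($\mathsf{HSP}$).**

> **Given:** A finite group $G$, a family $\mathcal H$ of at least two subgroups, a finite set $V$ with $|V|\ge\max_{H\in\mathcal H}[G:H]$, and an unknown $f:G\to V$.
>
> **Promise:** For some $H\in\mathcal H$, we have $f(x)=f(y)$ exactly when $x^{-1}y\in H$.
>
> **Problem:** Find $H$.

**Definition 2 ($\mathsf{rAHSP}$ and $\mathsf{GSP}$).** In $\mathsf{rAHSP}$, the group is $\mathbb Z_{p_1}^{n_1}\times\dots\times\mathbb Z_{p_m}^{n_m}$ with each $p_i$ prime. The candidates are the products $H_1\times\dots\times H_m$ in which $H_i$ has a given rank $k_i$, with $1\le k_i<n_i$. The case $m=1$ is $\mathsf{GSP}$, with parameters $p,n,k$. Simon's problem has $p=2$ and $k=1$.

A *uniform example* is a pair $(x,f(x))$ with $x$ uniform in $G$. We call $x$ its point and $f(x)$ its label.

**Definition 3 (Learner).** An *$(S,T)$-learner* reads $T$ independent examples in order and passes through states $M_0,\dots,M_T\in\{0,1\}^S$. The state $M_0$ is fixed. The state $M_t$ is an arbitrary function of $t$, $M_{t-1}$, the $t$-th example and a random seed. The output is a function of $M_T$ and the seed. The seed is independent of the input and does not count as memory.

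A learner *solves* the problem if it succeeds with probability at least $2/3$ for every admissible $f$. Let $T^*(S)$ be the least $T$ for which some $(S,T)$-learner does so, with $T^*(S)=\infty$ if there is none.

Let $\nu$ be the least positive integer such that, for each $H\in\mathcal H$, $\nu$ independent uniform elements of $H$ generate $H$ with probability at least $9/10$. For general groups we have the following bounds.

**Theorem 4.** *Consider any instance of $\mathsf{HSP}$.*

*(a) If every candidate has index at least $N$, then every $(S,T)$-learner that solves it satisfies*
$$ST\ge \tfrac1{25}N\log|\mathcal H|\qquad\text{and}\qquad S\ge\tfrac2{25}\log|\mathcal H|.$$
*If $|V|\ge\max_{H\in\mathcal H}[G:H]^2$, this also holds for learners that read classical examples and keep $S$ qubits in place of $S$ bits.*

*(b) There is an absolute constant $C$ such that, if every candidate has index exactly $N$ and $S\ge C\nu\log|G|$, then*
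$$T^*(S)=O\left(\max\left\{\nu,\ \sqrt{\nu N},\ \frac{\nu N\log|G|}{S}\right\}\right).$$

For $\mathsf{GSP}$, $\log|\mathcal H|$ has order $k(n-k)\log p$, while $\nu\log|G|$ has order $kn\log p$. These differ by an unbounded factor when $n-k=o(n)$. Our main result shows that the upper bound is the correct one.

**Theorem 5.** *Fix a prime $p$, and consider $\mathsf{GSP}$ with any $1\le k<n$. Let $N=p^{n-k}$. The implied constants below and the constant $C_p$ depend only on $p$.*

*(a) Every $(S,T)$-learner that solves $\mathsf{GSP}$ has $ST=\Omega(knN)$.*

*(b) If $S\ge C_p\,kn$, then*
$$T^*(S)=\Theta\left(\max\left\{k,\ \sqrt{kN},\ \frac{knN}{S}\right\}\right).$$

*(c) If $S<kn/1500$, then $T^*(S)>Np^{n/26}$.*

**Corollary 6.** *Fix $p$ and let $T_0=\max\{k,\sqrt{kp^{n-k}}\}$. Every one-pass learner that solves $\mathsf{GSP}$ with $O(T_0)$ examples uses $\Omega(nT_0)$ bits of memory.*

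The general bounds also apply to $\mathsf{rAHSP}$.

**Corollary 7.** *For $\mathsf{rAHSP}$, let $N=\prod_i p_i^{n_i-k_i}$. Every $(S,T)$-learner that solves it has*
$$ST\ge\frac N{25}\sum_i k_i(n_i-k_i)\log p_i.$$
*Suppose further that the primes are distinct, that $k_i=k\le n_i/2$ for all $i$, and that $S\ge C'k\log N$. Then*
$$T^*(S)=\Theta\big(\max\{\sqrt{kN},\ kN(\log N)/S\}\big).$$
*Here $C'$ and the implied constants are absolute.*

**Table 1.** Number of uniform examples. The last row is proved in this paper. Its upper bounds assume that $S$ is at least a large constant times $kn$.

| Memory | Simon's problem | $\mathsf{GSP}$, $p$ fixed | $\mathsf{HSP}$, common index $N$ |
|---|---|---|---|
| unbounded [14, 16] | $\Theta(2^{n/2})$ | $\Theta(\max\{k,\sqrt{kN}\})$ | $\Omega(\max\{\ell,\sqrt{N\ell}\})$ |
| $S$ bits, one pass | $\Theta(\max\{2^{n/2},n2^n/S\})$ | $\Theta(\max\{k,\sqrt{kN},knN/S\})$ | $\Omega(N\log\lvert\mathcal H\rvert/S)$ |

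### 1.3 Organization

Section 2 fixes notation. Section 3 proves Theorem 4. Section 4 proves the lower bound for masked parity learning, which is the main technical step. Section 5 derives Theorem 5 and the corollaries, and Section 6 concludes.

## 2 Preliminary

Logarithms are binary and $[L]=\{1,\dots,L\}$. We write $\mathrm{Ent}$ for entropy, $I(X:Y)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. We use the chain rule, data processing and Fano's inequality [4]. For quantum memory we also use strong subadditivity and Holevo's bound.

We need an inequality of Carlen, Lieb and Loss [3, Theorem 1.1]. If $\pi$ is a uniform permutation of $[v]$ and $g_1,\dots,g_v:[v]\to[0,\infty)$, then
$$\mathbb E\prod_{j=1}^v g_j(\pi(j))\le\prod_{j=1}^v\Big(\frac1v\sum_{i=1}^v g_j(i)^2\Big)^{1/2}.\tag{1}$$

Let $\mathbb F=\mathbb Z_p$ and $\omega=e^{2\pi i/p}$. For a distribution $P$ on $\mathbb F^r$, put $\widehat P(w)=\mathbb E_{\theta\sim P}\,\omega^{\langle\theta,w\rangle}$. By Cauchy–Schwarz and Parseval, total variation distance satisfies
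$$d_{\rm TV}(P,P')^2\le\sum_{w\in\mathbb F^r}|\widehat P(w)-\widehat{P'}(w)|^2.\tag{2}$$

The space $\mathbb F^n$ has at least $p^{k(n-k)}$ subspaces of dimension $k$, as one sees by counting graphs of linear maps. A union bound over hyperplanes shows that $k+4$ uniform vectors fail to span $\mathbb F^k$ with probability less than $p^{-4}$.

## 3 General Bounds for $\mathsf{HSP}$

### 3.1 Lower bound

We bound the information gained from each example, in the manner of [5]. The labels of different cosets are dependent, and (1) controls this dependence. Inequalities of this type were used for other time-space bounds in [7].

*Proof of Theorem 4(a).* Identify $V$ with $[v]$. Number the left cosets of each candidate $H$ by $1,\dots,N_H$. Choose $\mathscr H\in\mathcal H$ and a permutation $\pi$ of $[v]$ uniformly and independently. Let $f$ take the value $\pi(j)$ on the $j$-th coset of $\mathscr H$. Fix a seed for which the average success probability is at least $2/3$.

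Let $X_t$ be the $t$-th point and put $Z_t=(M_t,X_1,\dots,X_t)$. The proof has three steps.

**1.** $\frac2{25}\log|\mathcal H|\le I(\mathscr H:Z_T)\le S$.

The upper bound holds because the points are independent of $\mathscr H$. Fano's inequality gives
$$I(\mathscr H:Z_T)\ge\log|\mathcal H|-0.919-\tfrac13\log(|\mathcal H|-1).$$
For $|\mathcal H|=2$ the right side exceeds $0.08$. For $|\mathcal H|\ge3$ it is at least $\frac23\log|\mathcal H|-0.919\ge0.08\log|\mathcal H|$.

**2.** For all $t$ and $H$, we have $\sum_{j\le N_H}I(\pi(j):Z_t\mid\mathscr H=H)\le2S$.

The points are independent of $(\mathscr H,\pi)$, so $I(\pi:Z_t\mid\mathscr H=H)\le S$. Now apply Lemma 8 below. In the quantum case it gives $S+1\le2S$, since $S$ is a positive integer by item 1.

**3.** $I(\mathscr H:Z_t)-I(\mathscr H:Z_{t-1})\le2S/N$.

The point $X_t$ is independent of $(\mathscr H,\pi,Z_{t-1})$ and lies in a uniform coset. By data processing and the chain rule, the left side is at most
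$$\begin{aligned}
I(\mathscr H:f(X_t)\mid X_t,Z_{t-1})&\le\log v-\mathrm{Ent}(f(X_t)\mid X_t,Z_{t-1},\mathscr H)\\
&=\frac1{|\mathcal H|}\sum_{H\in\mathcal H}\frac1{N_H}\sum_{j\le N_H}I(\pi(j):Z_{t-1}\mid\mathscr H=H).
\end{aligned}$$
Item 2 bounds this by $2S/N$.

Summing item 3 over $t$ and comparing with item 1 proves the theorem. ∎

**Lemma 8.** *Let $\pi$ be a uniform permutation of $[v]$. For every classical random variable $Z$,*
$$\sum_{j\le v}I(\pi(j):Z)\le2I(\pi:Z).$$
*If $Z$ is a quantum register and $r^2\le v$, then $\sum_{j\le r}I(\pi(j):Z)\le I(\pi:Z)+1$.*

*Proof.* Let $\mu$ be a distribution on permutations with marginals $\mu_j$, and put $g_j=\sqrt{v\mu_j}$. The Gibbs variational inequality and (1) give
$$\frac12\sum_jD(\mu_j\|\mathrm{unif})=\mathbb E_\mu\log\prod_jg_j(\pi(j))\le D(\mu\|\mathrm{unif}).$$
Apply this to the law of $\pi$ given $Z$ and average over $Z$.

In the quantum case, subadditivity of conditional entropy bounds the sum by
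$$r\log v-\mathrm{Ent}(\pi(1),\dots,\pi(r)\mid Z)\le I(\pi:Z)+\log\frac{v^r}{v(v-1)\cdots(v-r+1)}.$$
The last term is at most $1$, because $\prod_{i<r}(1-i/v)\ge1-r^2/(2v)\ge1/2$. ∎

**Remark 9.** The proof remains valid if the learner may consult all past points for free. Suppose all candidates have index $N$, and restrict the labels to $N$ values. Such a learner can store every label in $T\lceil\log N\rceil$ bits, so it can simulate any algorithm that uses $T$ examples. Substituting this value of $S$ into Theorem 4(a) recovers the bound $T=\Omega(\max\{\ell,\sqrt{N\ell}\})$ of [16]. It also shows the limitation of this proof, which charges nothing for storing points.

### 3.2 Upper bound

We adapt the collision algorithm of [16] by making its table size $A$ a parameter, with $1\le A\le\lceil N/2\rceil$. We use $\nu$ in place of the rank, since the rank does not control random generation in general finite groups [12].

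> **Algorithm 1.**
>
> 1. Use the seed to choose a uniform function $g:V\to[5N^2]$. Replace every label by its image under $g$.
> 2. Read examples and store those with a new label, until $A$ are stored.
> 3. Continue reading. When a new point $y$ has the label of a stored point $x$, record $x^{-1}y$. Stop after $\nu$ records.
> 4. Output the subgroup generated by the records.
>
> Abort if more than $\lceil10(2A+\nu N/A)\rceil$ examples are required.

#### 3.2.1 Correctness Analysis

The function $g$ is injective on the image of $f$ except with probability less than $1/10$. Condition on this and consider the run without the cutoff.

In Step 2, each example has a new label with probability at least $1/2$. In Step 3, each example produces a record with probability $A/N$. The expected number of examples is therefore at most $2A+\nu N/A$, and the cutoff is exceeded with probability at most $1/10$.

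The records are independent uniform elements of $H$, so they fail to generate it with probability at most $1/10$. The total error is less than $1/3$.

#### 3.2.2 Complexity Analysis

The algorithm uses at most $C_0(A+\nu)\log|G|$ bits for an absolute constant $C_0$. Put $C=2C_0$ and
$$A=\min\left\{\lceil N/2\rceil,\ \lceil\sqrt{\nu N}\rceil,\ \left\lfloor\frac S{C\log|G|}\right\rfloor\right\}.$$
If $S\ge C\nu\log|G|$, then $A\ge1$ and the memory is at most $S$. Substituting $A$ into the cutoff proves Theorem 4(b). ∎

## 4 Lower Bound for Masked Parity Learning

The following problem isolates the cost of storing points.

**Definition 10 (Masked parity learning).**

> **Given:** Independent examples $(x,c,b)$, with $(x,c)$ uniform in $\mathbb F^k\times[L]$.
>
> **Promise:** $b=\langle a,x\rangle+\tau_c$, where $(a,\tau)$ was chosen once, uniformly from $\mathbb F^k\times\mathbb F^L$.
>
> **Problem:** Find $a$.

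**Theorem 11.** *Let $p$ be prime, $k\ge20$ and $L\ge1$. If*
$$T\le p^{k/20}\qquad\text{and}\qquad S\cdot\min\{1,\ pT/L\}\le k^2/1400,$$
*then every $(S,T)$-learner finds $a$ with probability at most $5p^{-k/20}$.*

For $L=1$ this is essentially Raz's theorem [13], and we follow his plan. We attach a system of linear equations to each memory state and show that the system rarely becomes large. The rounding in Lemma 12, the use of Fourier coefficients in Lemma 13 and the progress measure in Lemma 15 are adapted from his proof.

Two further ideas are needed. First, the secret has dimension $k+L$, and approximating its whole conditional distribution would cost too much. We approximate it only on $a$ and on the offsets that occur later in the stream. Second, our systems can have far more than $k$ equations, so their dimension does not show that a new equation is unlikely to be useful. We instead count the equations in which all offsets cancel, and we do so for the sum of the systems held at two different times.

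### 4.1 An auxiliary process

Fix the seed, so that the learner is deterministic. It has at most $2^S$ outputs, so the theorem is immediate if $S<\frac12k\log p$. Assume otherwise, and set
$$\gamma=p^{-k/20},\qquad\varepsilon=\gamma^6,\qquad\eta=\gamma^2,\qquad J=\left\lceil\frac{20S}{k\log p}\right\rceil+1.$$
Then $2\le J\le24S/(k\log p)$, and
$$T\le\gamma^{-1},\qquad p\le\gamma^{-1},\qquad2^S\le\gamma^{-(J-1)},\qquad\Lambda:=\min\{p^{2J},e^{2pJT/L}\}\le\gamma^{-1}.\tag{3}$$
For the last inequality, the hypothesis gives $\min\{2J,2pJT/L\}\le48k/1400\le(k\ln2)/20$.

Let $\mathcal E=\mathbb F^k\times\mathbb F^L$ and $\theta=(a,\tau)$. Write an example as $(\xi,b)$, where $\xi=(x,e_c)$, $e_c$ is the $c$-th unit vector, and $b=\langle\theta,\xi\rangle$.

An *equation* is an element of $\mathcal E\times\mathbb F$. A *system* is a subspace $W\le\mathcal E\times\mathbb F$ that does not contain $(0,1)$. Its projection $\overline W$ to $\mathcal E$ has the same dimension as $W$. Its solution set
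$$\mathrm{Sol}(W)=\{\theta:\langle\theta,w\rangle=b\text{ for all }(w,b)\in W\}$$
is a nonempty affine subspace. For $R\subseteq[L]$, let $W[R]$ be the subspace of equations of $W$ that involve no offset outside $R$.

For $Y\le\mathcal E$, let $Y^{\rm off}$ be its projection to $\mathbb F^L$, and put
$$\kappa(Y)=\dim\big(Y\cap(\mathbb F^k\times\{0\})\big)=\dim Y-\dim Y^{\rm off}.$$
The first expression shows that $\kappa$ is monotone. The second shows that
$$\kappa\big(Y+\mathbb F(x,e_c)\big)\le\kappa(Y)+\mathbf 1[e_c\in Y^{\rm off}].\tag{4}$$

**Lemma 12.** *Let $W$ be a random system of dimension at most $J$. There is a partial map $\Phi$ from systems to systems such that:*

1. *$\Phi(W)$ is undefined with probability at most $\eta$, and otherwise $\Phi(W)\subseteq W$;*
2. *$\Phi$ takes at most $\varepsilon^{-J}/\eta$ values;*
3. *for each value $U$ and each equation $\sigma\notin U$, we have $\Pr[\sigma\in W\mid\Phi(W)=U]\le\varepsilon$.*

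*Proof.* Repeat the following while the unassigned systems have total probability greater than $\eta$. Let $\Pr'$ denote probability conditional on $W$ being unassigned. Choose a subspace $U$, maximal under inclusion, with
$$\Pr{}'[U\subseteq W]\ge\varepsilon^{\dim U}.$$
One exists because $U=0$ qualifies. It lies in a possible value of $W$, so it is a system of dimension at most $J$. Assign the value $U$ to every unassigned system that contains it.

Each round removes probability at least $\eta\varepsilon^J$, and no $U$ is chosen twice. This gives items 1 and 2. For $\sigma\notin U$, maximality gives
$$\Pr{}'[U+\mathbb F\sigma\subseteq W]<\varepsilon^{\dim U+1}\le\varepsilon\Pr{}'[U\subseteq W],$$
which is item 3. ∎

We now define a process in which no secret is chosen. Draw $\xi_t=(x_t,e_{c_t})$ for $t\in[T]$ independently, as in Definition 10. Start from the learner's state $M_0$ and from $W_0=0$. If the process has not halted, step $t$ is as follows.

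1. If $\xi_t\in\overline W_{t-1}$, let $b_t$ be the value with $(\xi_t,b_t)\in W_{t-1}$. Otherwise choose $b_t$ uniformly. Put $W_t^+=W_{t-1}+\mathbb F(\xi_t,b_t)$.
2. Give $(\xi_t,b_t)$ to the learner to obtain $M_t$.
3. Put $W_t=\Phi_{t,M_t}(W_t^+)$. If this is undefined, put $W_t=0$ and halt. If $\dim W_t=J$, also halt.

Here $\Phi_{t,u}$ is the map that Lemma 12 gives for the law of $W_t^+$, conditional on step $t$ being executed and $M_t=u$. These maps are defined by induction on $t$ and are not random. After the halting step, put $W_s^+=W_s=0$.

All these systems have dimension at most $J$, and
$$\overline W_t\subseteq\overline{W_t^+}\subseteq\overline W_{t-1}+\mathbb F\xi_t.\tag{5}$$
The vectors $\xi_t,\dots,\xi_T$ are independent of the history before step $t$.

### 4.2 Proof of the lower bound

*Proof of Theorem 11.* For $0\le t\le T$, define experiment $t$ as follows. Run the process for $t$ steps, and declare failure if it has halted. Otherwise draw $\theta=(a,\tau)$ uniformly from $\mathrm{Sol}(W_t)$. Continue the learner from $M_t$ on the examples $(\xi_s,\langle\theta,\xi_s\rangle)$ for $s>t$. The experiment succeeds if the output is $a$.

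Let $q_t$ be its success probability. Then $q_0$ is the learner's true success probability. We bound it in three steps, using Lemmas 13–15 below.

**1.** $q_{t-1}\le q_t+\Pr[\text{the process halts at step }t]+\gamma^2$.

Suppose $\theta$ is uniform on $\mathrm{Sol}(W_{t-1})$. Given $\xi_t$, the value $\langle\theta,\xi_t\rangle$ has exactly the distribution prescribed for $b_t$. Given this value too, $\theta$ is uniform on $\mathrm{Sol}(W_t^+)$. So experiment $t-1$ is equivalent to computing $M_t$ and $W_t^+$ by the process, drawing $\theta$ from $\mathrm{Sol}(W_t^+)$, and continuing the learner.

Discard the event that the process halts at step $t$. Condition on step $t$ being executed, on $M_t=u$, on $\Phi_{t,u}(W_t^+)=U$, and on $\xi_{t+1},\dots,\xi_T$. Put $R=\{c_{t+1},\dots,c_T\}$. Success now depends only on $a$ and $(\tau_c)_{c\in R}$.

By Lemma 12(3) and Lemma 13, the conditional success probabilities of the two experiments differ by at most the square root of $p\varepsilon$ times the conditional expectation of $|W_t^+[R]|$. Average over the conditioning, using Cauchy–Schwarz and Lemma 14(b). The total difference is at most $\sqrt{p\varepsilon\Lambda}$, which is at most $\gamma^2$ by (3).

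**2.** The process halts with probability at most $3\gamma$. This is Lemma 15.

**3.** $q_T\le\gamma$.

In experiment $T$, the output is fixed before $\theta$ is drawn. The vector $a$ is then uniform on an affine subspace of $\mathbb F^k$ of codimension $\kappa(\overline W_T)$. By Lemma 14(a),
$$q_T\le p^{-k}\,\mathbb E\,p^{\kappa(\overline W_T)}\le\gamma^{20}\Lambda\le\gamma.$$

Together these give $q_0\le\gamma+3\gamma+T\gamma^2\le5\gamma$. ∎

**Lemma 13.** *Let $U$ be a system, and let $W\supseteq U$ be a random system with $\Pr[\sigma\in W]\le\varepsilon$ for every $\sigma\notin U$. Fix $R\subseteq[L]$. Let $P$ be the law of $(a,(\tau_c)_{c\in R})$ when we draw $W$ and then a uniform solution of $W$. Let $P'$ be its law for a uniform solution of $U$. Then*
$$d_{\rm TV}(P,P')^2\le p\varepsilon\,\mathbb E\,|W[R]|.$$

*Proof.* For a fixed system, the average of $\omega^{\langle\theta,w\rangle}$ over its solutions is $\omega^b$ if it contains an equation $(w,b)$, and is zero otherwise. Hence, for $w\in\mathbb F^k\times\mathbb F^R$,
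$$\widehat P(w)-\widehat{P'}(w)=\sum_{b:\,(w,b)\notin U}\omega^b\Pr[(w,b)\in W].$$
Its modulus is at most $p\varepsilon$, and also at most $\sum_b\Pr[(w,b)\in W]$. Multiply these two bounds, sum over $w$, and apply (2). ∎

**Lemma 14.** *The process satisfies the following bounds.*

*(a) For $0\le t\le T$, we have $\mathbb E\max_{t\le s\le T}p^{\kappa(\overline W_t+\overline W_s)}\le\Lambda$.*

*(b) For $1\le t\le T$ and $R=\{c_{t+1},\dots,c_T\}$, we have $\mathbb E\,|W_t^+[R]|\le\Lambda$.*

*Proof.* Both quantities are at most $p^{2J}$ by dimension. To prove the other bound in $\Lambda$, suppose that each $D_s\subseteq[L]$ has size at most $2J$ and is determined before step $s$. Conditioning one step at a time gives
$$\mathbb E\,p^{\#\{s\in[T]\,:\,c_s\in D_s\}}\le\big(1+2(p-1)J/L\big)^T\le e^{2pJT/L}.\tag{6}$$

(a) Put $Y_s=\overline W_{\min\{s,t\}}+\overline W_s$. Then $Y_0=0$ and $\dim Y_s\le2J$. By (5), $Y_s\subseteq Y_{s-1}+\mathbb F\xi_s$. Let
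$$D_s=\{c:e_c\in Y_{s-1}^{\rm off}\}.$$
Unit vectors are linearly independent, so $|D_s|\le2J$. By (4), $\kappa(Y_s)$ increases by at most one in a step, and only when $c_s\in D_s$. Now apply (6).

(b) For $s\le t$, use the same sets $D_s$. By (4) and (5),
$$\kappa\big(\overline{W_t^+}\big)\le\#\{s\le t:c_s\in D_s\}.$$
Let $B=\big(\overline{W_t^+}\big)^{\rm off}$, and let $D$ be the set of pivot coordinates of its reduced row echelon basis. Then $|D|\le J$, and a vector of $B$ is determined by its entries on $D$. So the vectors of $B$ supported on $R$ form a space of dimension at most $|D\cap R|$.

Put $D_s=D$ for $s>t$. We obtain
$$\dim W_t^+[R]\le\kappa\big(\overline{W_t^+}\big)+|D\cap R|\le\#\{s\in[T]:c_s\in D_s\},$$
and (6) applies again. ∎

**Lemma 15.** *The process halts with probability at most $3\gamma$.*

*Proof.* It meets an undefined value with probability at most $T\eta\le\gamma$.

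Let $\mathcal B$ be the event that $\kappa(\overline W_t+\overline W_s)>k/2$ for some $0\le t<s\le T$. By Lemma 14(a), Markov's inequality and a union bound over $t$,
$$\Pr[\mathcal B]\le T\Lambda p^{-k/2}\le\gamma^8\le\gamma.$$

Let $\mathcal Z$ be the family of spaces $\overline U$, where $U$ is a $J$-dimensional value of some $\Phi_{t,u}$. This family is not random. By Lemma 12 and (3),
$$|\mathcal Z|\le T2^S\varepsilon^{-J}\eta^{-1}\le\gamma^{-7J-2}.$$

Fix $Z\in\mathcal Z$. Call step $s$ a *hit* if
$$\kappa(\overline W_{s-1}+Z)\le k/2\qquad\text{and}\qquad\xi_s\in\overline W_{s-1}+Z.$$
For any $Y\le\mathcal E$ and any $c$, at most $p^{\kappa(Y)}$ vectors $x$ satisfy $(x,e_c)\in Y$. So, given the past, a step is a hit with probability at most $p^{-k/2}=\gamma^{10}$. The probability of at least $J$ hits is therefore at most $T^J\gamma^{10J}\le\gamma^{9J}$.

Suppose that $\overline W_t=Z$ and that $\mathcal B$ does not occur. The number $\dim(\overline W_s\cap Z)$ is $0$ at $s=0$ and $J$ at $s=t$. By (5), it rises by at most one in each step.

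If it rises at step $s\le t$, then $Z$ contains a vector $w+\lambda\xi_s$ with $w\in\overline W_{s-1}$ and $\lambda\ne0$. Thus $\xi_s\in\overline W_{s-1}+Z$. Also $\kappa(\overline W_{s-1}+Z)\le k/2$, because $Z=\overline W_t$ and $\mathcal B$ does not occur. So every rise is a hit, and there are at least $J$ hits.

Consequently, the probability that the process reaches dimension $J$ and $\mathcal B$ does not occur is at most $|\mathcal Z|\gamma^{9J}\le\gamma^{2J-2}\le\gamma$. Adding the three bounds proves the lemma. ∎

## 5 Application

### 5.1 Abelian hidden subgroup problem

*Proof of Corollary 7.* Every candidate has index $N$, and $\log|\mathcal H|\ge\sum_ik_i(n_i-k_i)\log p_i$. Theorem 4(a) gives the first statement.

Under the further assumptions, $\log|\mathcal H|\ge k\log N$. Theorem 4(a) and Remark 9 then give the lower bound on $T^*(S)$.

For the upper bound, we have $\log|G|\le2\log N$ and $k\le N$. The primes are distinct, so a set generates $H$ if and only if its projections generate every $H_i$. Since $\sum_{j\ge2}j^{-4}<1/10$, this gives $\nu\le k+4$. Theorem 4(b) now applies. ∎

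### 5.2 Generalized Simon's Problem

*Proof of Theorem 5.* Put $d=n-k$, and suppose that an $(S,T)$-learner solves $\mathsf{GSP}$. We first prove (a) and (c).

*Case 1: $k\le100d$.* Here $\log|\mathcal H|\ge kd\ge kn/101$. Theorem 4(a) gives $ST\ge knN/2525$ and $S>kn/1500$. So (a) holds, and in (c) no learner exists.

*Case 2: $k>100d$.* Let $L=p^{d-1}$ and identify $[L]$ with $\mathbb F^{d-1}$. Write points of $\mathbb F^n$ as $(x,y,c)\in\mathbb F^k\times\mathbb F\times\mathbb F^{d-1}$, and identify $\mathbb F^d$ with a subset of $V$. For a secret $(a,\tau)$, define
$$f(x,y,c)=\big(y-\langle a,x\rangle-\tau_c,\ c\big).$$
This function hides the subgroup $H_a=\{(x,\langle a,x\rangle,0):x\in\mathbb F^k\}$, which has rank $k$ and determines $a$.

Given a masked example $(x,c,b)$, draw a fresh uniform $y$ from the seed. Then $\big((x,y,c),(y-b,c)\big)$ is a uniform example of $f$. We thus obtain an $(S,T)$-learner for masked parity learning with success probability at least $2/3$.

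Since $k>100$, this probability exceeds $5p^{-k/20}$. So one of the two displayed hypotheses of Theorem 11 fails. Using $n<1.01k$, we get one of two alternatives:

- $T>p^{k/20}>Np^{k/25}>Np^{n/26}$;
- $S>k^2/1400>kn/1500$ and $ST>k^2L/(1400p)>knN/(1500p^2)$.

This proves (c). Since $S\ge1$ and $p^{n/26}=\Omega(n^2)$, either alternative gives (a).

For (b), we have $\log|\mathcal H|/\log N\ge k$, so the lower bound follows from (a) and Remark 9. The upper bound is Theorem 4(b), with $\nu\le k+4$ and $\log|G|=n\log p$. ∎

*Proof of Corollary 6.* If $N\ge k$, then $T_0=\sqrt{kN}$, and Theorem 5(a) gives $S=\Omega(knN/T_0)=\Omega(nT_0)$.

If $N<k$, then $T_0=k$. For large $n$ the learner uses fewer than $Np^{n/26}$ examples, so Theorem 5(c) gives $S\ge kn/1500$. Bounded values of $n$ are covered by $S\ge1$. ∎

**Remark 16.** The restriction to one pass is necessary. Take $p=2$, $k$ a power of two, and $N=k^3$, so that $T_0=k^2$. Allow two passes over the same $O(k^2)$ examples. In the first pass, store only the hashed labels, and determine which pairs Algorithm 1 would use with $A=k^2$. In the second pass, fetch those $O(k)$ points. This takes $O(k^2\log k)$ bits, whereas one pass needs $\Omega(k^3)$ bits by Corollary 6.

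## 6 Conclusion

For one-pass learners, the product of memory and sample size in $\mathsf{HSP}$ is at least a constant times the smallest candidate index times $\log|\mathcal H|$. For $\mathsf{GSP}$ over a fixed prime, the collision method of Ye and Li with an adjustable table is optimal at every memory size above a large constant times $kn$.

Two questions remain. Our constants are independent of $p$ when $k\le n/2$, but we do not know the tight dependence on $p$ when $k$ is close to $n$. Also, Theorem 4(a) covers quantum memory when the label set is large, whereas our proof of Theorem 11 is classical. It is open whether quantum memory lowers the cost of storing points.
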